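# Exact Kalman Filtering with Symmetric PLQ Densities: Quadratic Lower Bounds in the Cubic Spline Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian noise, $O(N)$ operations suffice to smooth a time series of length $N$, to compute all $N$ filtered estimates, and to evaluate the leave-one-out cross validation score. Aravkin, Burke and Pillonetto showed that smoothing retains linear cost, per interior point iteration, for piecewise linear quadratic (PLQ) densities. We show that the other two properties are lost, already in the two-state cubic spline model of their experiments.

Fix any even, finite, coercive PLQ measurement penalty that is not quadratic and satisfies an explicit curvature bound. The bound is void for the $\ell_1$ and Vapnik losses, and holds for every such penalty when the sampling interval is small enough. We prove that every algebraic computation tree for the $N$ filtered MAP estimates needs $\Omega(N^2)$ operations in the worst case. When only sign tests are counted, the complexity is exactly $\Theta(N^2)$. For accuracy $\varepsilon\le N^{-C}$, we prove the lower bound $\Omega(N\min\{N,\log(1/\varepsilon)\})$ on the number of operations. For a subclass that includes the $\ell_1$, Huber and elastic net losses, the exact leave-one-out score also needs $\Theta(N^2)$ sign tests. None of these bounds relies on a complexity conjecture.

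## 1. Introduction

Suppose that a function is observed at $N$ equally spaced instants, and that its prior is an integrated Wiener process. Let $x_j=(p_j,v_j)^T$ hold its value and slope at instant $j$, with $x_0=0$, and put

$$
G=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad H=\begin{bmatrix}1&0\end{bmatrix},\quad Q=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\quad E(x,x')=\tfrac12\|x'-Gx\|^2_{Q^{-1}}. \tag{1.1}
$$

For a measurement penalty $\rho$, the maximum a posteriori (MAP) trajectory given $z_1,\dots,z_k$ solves

$$
\min_{x_1,\dots,x_k}\ \sum_{j=1}^k\big[E(x_{j-1},x_j)+\rho(z_j-p_j)\big]. \tag{1.2}
$$

A process intensity $\lambda^2$ and a sampling interval $\Delta t$ are absorbed by measuring slopes per sample and multiplying the penalty by $\lambda^2\Delta t^3$. The *smoother* solves (1.2) for $k=N$. The *filter* returns, for every $k\le N$, the last block $x_{k|k}$ of the solution with horizon $k$.

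When $\rho$ is quadratic, the Kalman filter handles all $N$ horizons in $O(N)$ operations. The $N$ problems obtained by omitting one measurement can be handled at the same cost (Kohn and Ansley, 1989).

Aravkin, Burke and Pillonetto (2013) developed a theory of smoothing with PLQ penalties, such as the $\ell_1$, Huber and Vapnik losses. They proved that each interior point iteration costs $O(N)$. Their smoothing experiments use the model (1.1), tuned by cross validation. It is natural to ask whether the classical theory extends further. Can the work on one horizon, or on one omitted measurement, be reused for the others?

We show that in the worst case it cannot. Let $\rho$ be even, finite, coercive, PLQ and not quadratic, with curvature below 24 on each piece. Then exact filtering needs $\Omega(N^2)$ operations in the algebraic computation tree model, even if the whole series is available in advance. Thus an exact linear-time smoother, restarted at every sample, would already be an optimal filter. At accuracy $\varepsilon\le N^{-C}$, the cost per sample is at least proportional to the number of digits requested, up to $N$. If in addition $\rho$ has a kink at zero, or is differentiable with a unique minimizer, the quadratic bound also holds for the exact leave-one-out score.

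Recursive robust filters have a long history (Masreliez and Martin, 1977; Ruckdeschel et al., 2014; Duran-Martin et al., 2024), as do moving horizon estimators (Rao et al., 2003). They achieve bounded cost per sample by approximating the effect of the past. Exact methods are well developed for scalar states. For total variation on a chain, dynamic programming takes linear or $O(N\log N)$ time (Johnson, 2013; Kolmogorov et al., 2016). Kolmogorov et al. also show that computing all the thresholds of their forward pass cannot improve on $N\log N$. This is the closest lower bound known to us.

Exponentially long solution paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012), while the weighted fused Lasso path has $\Theta(N^2)$ pieces in the worst case (Bento et al., 2018). The exponential examples use specially designed matrices, and they constrain methods that trace the path. Here the model and the penalty are prescribed, only the measurements are chosen, and the bounds apply to all computation trees.

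Several ideas in the proofs are borrowed. Repeated doubling of a path goes back to Klee and Minty (1972), and composed tent maps are used in a similar way by Telgarsky (2016). For differentiable penalties we construct a horseshoe in the sense of Smale (1967). Deriving lower bounds by counting regions is due to Dobkin and Lipton (1978) and Ben-Or (1983).

Section 2 fixes the setting. Section 3 constructs $O(m)$ measurements whose response to later data has $2^{\Omega(m)}$ pieces. Section 4 shows that every three further measurements can query this response independently, and states the filtering bounds. Section 5 treats cross validation, and Section 6 concludes. The longer proofs are in Section 7.

## 2. PLQ Penalties and the Spline Model

### 2.1 Preliminaries

An *algebraic computation tree* operates on real inputs and arbitrary real constants, using $+,-,\times,\div$ and three-way sign tests, and never divides by zero. Its *depth* is the largest number of operations on a path. Its *test depth* is the largest number of sign tests on a path. A different tree is allowed for each $N$ and each accuracy. We use three facts.

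- **(Leaves)** Suppose that, on an affine family of inputs, the output coincides with $M$ different polynomial maps on open subsets. Then the test depth is at least $\log_3M$. Indeed, each of these subsets has a part of positive measure that reaches a single leaf, and each leaf computes one rational map.
- **(Components)** A subset of $\mathbb R^n$ defined by equations and $l$ inequalities, all of degree at most two, has at most $2\cdot3^{n+l-1}$ connected components (Ben-Or, 1983).
- **(Sign vectors)** If a finite family of real polynomials has $M$ feasible sign vectors, some tree of test depth $O(\log M)$ determines the sign vector of its input (Grigoriev, 2000).

Throughout, $c$, $C$ and implied constants depend only on $\rho$, and may change from line to line. We write $e_2=(0,1)^T$.

### 2.2 Optimality conditions

A scalar PLQ penalty is a convex function that is a polynomial of degree at most two on each of finitely many intervals. The graph $\Gamma$ of $\partial\rho$ is a monotone polygonal line. Its edges have slopes in $[0,\infty]$, and vertical edges correspond to kinks of $\rho$.

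**Assumption 1.** *The PLQ penalty $\rho$ is finite, even, coercive and not quadratic, with $\rho(0)=0$. Every finite slope of $\Gamma$ is less than 24.*

For the $\ell_1$ and Vapnik losses this holds for all $\lambda$ and $\Delta t$. For the Huber, elastic net and soft insensitive losses with unit curvature, it holds when $\lambda^2\Delta t^3<24$. Assumption 1 is in force from now on.

Put $\pi_j=Q^{-1}(x_j-Gx_{j-1})$ and $\pi_{k+1}=0$. The unique solution of (1.2) is characterized by

$$
\pi_j-G^T\pi_{j+1}=H^Tu_j,\qquad (z_j-p_j,\,u_j)\in\Gamma . \tag{2.1}
$$

We call the index $j$ a *site* and $u_j$ its *force*. Since

$$
E(x,x')=6(p'-p)^2-6(p'-p)(v+v')+2(v^2+vv'+v'^2),
$$

the equations at a site $j<k$ read

$$
\begin{aligned}
v_{j-1}+4v_j+v_{j+1}&=3(p_{j+1}-p_{j-1}),\\
u_j&=12(2p_j-p_{j-1}-p_{j+1})+6(v_{j+1}-v_{j-1}).
\end{aligned} \tag{2.2}
$$

Any sequence of forces generates a trajectory, through $\pi_j=\sum_{i\ge j}u_i(1,i-j)^T$. A block of forces is *balanced* if $\sum u_i=\sum iu_i=0$. Appending a balanced block does not change the earlier states.

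By coercivity and symmetry, there are $\eta>0$ and $w_0\in(0,\infty]$ such that every point of $\Gamma$ with $0<|u|\le3\eta$ is interior to an edge of slope $w_0$. The triple $(\eta,-2\eta,\eta)$ is balanced.

## 3. Constructing Oscillatory Responses

Although $\rho$ is the same at all sites, the data can select a different part of $\Gamma$ at each one.

**Definition 2 (Local problems).** A *local problem* is (2.1) with data $\zeta_j$, and with $\Gamma$ replaced at site $j$ by a graph $\Gamma_j$ through the origin, of one of two kinds.

1. At a *linear site*, $\Gamma_j$ is a line parallel to an edge of $\Gamma$. Its slope is the *weight* of the site. A site of infinite weight is *pinned*, and has $p_j=\zeta_j$.
2. At a *corner site*, $\Gamma_j$ is a translate of the two half-lines that extend the edges at a vertex of $\Gamma$. The distance from its vertex to the origin is its *offset*.

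Equivalently, $\rho$ is replaced in (1.2) by convex functions $\psi_j\ge0$ with $\psi_j(0)=0$. The solution is unique, continuous and piecewise affine in the data. We also allow a *terminal term* in the last state,

$$
\tfrac12x^TSx-s\langle b,x\rangle,\qquad 0\preceq S\preceq G^TQ^{-1}G. \tag{3.1}
$$

To realize a local problem at a scale $\alpha>0$, choose *base points* $(r_j^\circ,u_j^\circ)\in\Gamma$. At a linear site, take a point on an edge of the right slope, at distance at least $c$ from all vertices. At a corner site, take the vertex of $\Gamma$ minus $\alpha$ times the vertex of $\Gamma_j$. Let $x^\circ$ be the trajectory generated by $u^\circ$, and put $z_j^\circ=p_j^\circ+r_j^\circ$.

**Lemma 3 (Embedding).** *Let $x$ solve the local problem with horizon $k$ and no terminal term. Suppose that its offsets, residuals and forces are bounded by $B$, and that the base forces after time $k$ are balanced. If $\alpha B$ is below a small constant, then $x^\circ+\alpha x$ solves (1.2) for the data $z^\circ+\alpha\zeta$.*

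**Proof.** By balance, $x^\circ$ satisfies (2.1) with horizon $k$ and data $z^\circ$. The equations in (2.1) are linear, and $\Gamma-(r_j^\circ,u_j^\circ)$ coincides with $\alpha\Gamma_j$ in a fixed ball about the origin. ∎

**Lemma 4 (Stability).** *Consider a local problem with horizon $k$.*

*(i) If the data change by $\delta\zeta$, then $\|\delta u\|_2\le C\|\delta\zeta\|_2$ and $|\delta x_j|\le Ck^2\|\delta\zeta\|_2$. A fixed terminal term is allowed.*

*(ii) Suppose that there is no terminal term, and that the first $L\le k-2$ sites and the last two have weight $w_0$. If only the initial state changes, then $|\delta x_k|\le Ce^{-cL}|\delta x_0|$.*

The next theorem is the main construction.

**Theorem 5 (Folding).** *For each $m\ge2$ there are a number $h\in(0,1]$ and two sequences of sites $W^0,W^1$, each with a marked site. The sequences have the same length, at most $Cm$, and offsets at most $2^{Cm}$. They have the following property.*

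*Let $S$ be as in (3.1), and let $b$ be a unit vector, with $b=e_2$ if $\rho$ has a kink. There is $\iota\in\{0,1\}$, depending only on $S$ and $b$, for which the following holds. Precede $W^\iota$ by any number of sites of weight $w_0$, and add (3.1) at its last site $P$. Let the datum be $\tau$ at the marked site and zero elsewhere, and put $f(s,\tau)=\langle b,x_P\rangle$. Then:*

*(i) At $2^m$ points of $[-1,1]$, the difference $f(s,h)-f(s,0)$ alternates in sign and has modulus at least $2^{-Cm}$.*

*(ii) For $\tau=0$ or $\tau=h$, the function $f(\cdot,\tau)$ coincides on subintervals of $[-1,1]$ with at least $2^{(m-1)/2}$ different affine functions.*

*If $\rho$ has a kink, the last site is pinned.*

When $\rho$ has a kink, one corner between two pinned sites folds an interval of slopes onto another twice. When $\rho$ is differentiable, no site can be pinned. In that case we use the complex poles of the stationary Gaussian smoother. The rotation they induce turns any change of curvature, however small, into a fold.

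## 4. Kalman Filtering with PLQ Penalties

Locating one number among $2^m$ intervals takes about $m$ tests. To obtain a quadratic bound, we make the filter do this independently at many times.

**Lemma 6 (Independent queries).** *Append $3m$ sites of weight $w_0$ to $W^\iota$, and put $k_i=P+3i$. There are data $\zeta(s)$ for these sites, linear in $s\in\mathbb R^m$ with $|\zeta(s)|\le2^{Cm}|s|$, with the following property. For each $i\le m$, the solution with horizon $k_i$ agrees up to time $P$ with the solution for a terminal term $\frac12x^TS_ix-s_i\langle e_2,x\rangle$ of the form (3.1). Moreover,*

$$
v_P=\langle c_i,x_{k_i}\rangle+(\text{a linear function of }s),\qquad |c_i|\le2^{Cm}. \tag{4.1}
$$

*The objects $\zeta(\cdot)$, $S_i$, $c_i$ and the linear function depend only on the appended sites.*

**Theorem 7 (Exact filtering).** *Under Assumption 1, the least test depth of an algebraic computation tree that maps $z\in\mathbb R^N$ to $(x_{1|1},\dots,x_{N|N})$ is $\Theta(N^2)$. In particular, every such tree has depth $\Omega(N^2)$.*

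The oscillations in Theorem 5 are exponentially small. The next result shows what remains at finite accuracy.

**Theorem 8 (Approximate filtering).** *Under Assumption 1, there are $c,C>0$ such that the following holds for all large $N$ and all $0<\varepsilon\le N^{-C}$. Every algebraic computation tree that returns each $x_{k|k}$, $k\le N$, with error at most $\varepsilon$ for all data has depth at least*

$$
cN\min\{N,\log(1/\varepsilon)\}.
$$

**Remark 9 (Two states are needed).** For a scalar state with Gaussian process noise, the subdifferential of the value function at time $k$ is a polygonal line with $O(k)$ vertices. Prediction applies a linear map to this line. A measurement update inserts $O(1)$ vertices, which can be located by binary search, as can the minimizer. So $O(N\log N)$ tests suffice for scalar filtering.

## 5. Cross Validation with PLQ Penalties

Let $p_k^{(k)}$ be the smoothed value at time $k$ when the loss at time $k$ is omitted from the problem with horizon $N$. The leave-one-out score is

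$$
\mathrm{CV}(z)=\sum_{k=1}^N\big(z_k-p_k^{(k)}\big)^2 .
$$

Omitting a measurement releases its force, and this can also serve as a query. The resulting bound holds even though the output is a single number.

**Theorem 10 (Leave-one-out score).** *Let Assumption 1 hold. Suppose that $\rho$ has a kink at zero, or is differentiable and positive away from zero. Then the least test depth of an algebraic computation tree that computes $\mathrm{CV}(z)$ exactly is $\Theta(N^2)$.*

This covers the $\ell_1$ loss, and the Huber and elastic net losses when $\lambda^2\Delta t^3<24$. It does not cover the Vapnik loss.

## 6. Conclusions

Among even, finite, coercive PLQ penalties that obey the curvature bound, only the quadratic ones admit a subquadratic exact filter for the spline model in the algebraic computation tree model. Nonsmoothness is not the cause, since differentiable, strongly convex penalties are included.

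These are worst-case results, and they do not preclude fast algorithms for typical data. They are also consistent with the linear cost of an interior point iteration for a single smoothing problem. Our matching upper bounds count only sign tests. We do not know whether $O(N^2)$ operations in total suffice for exact filtering, and we do not claim that the constant 24 is optimal.

## 7. Appendix

### 7.1 Proof of Lemma 4

Each $\Gamma_j$ is monotone. The difference of two solutions therefore satisfies (2.1) with $\Gamma_j$ replaced by a line of some secant slope $\omega_j\in[0,\infty]$. At a linear site we take $\omega_j$ to be its weight. Hence $\delta x$ minimizes the quadratic problem with these weights, where an infinite weight is a constraint of zero cost.

(i) The competitor $(\delta\zeta_j,0)^T$ has zero residuals and cost at most $C\|\delta\zeta\|_2^2$. This bounds $\sum|\delta\pi_j|^2$ and $|S\delta x_k|^2$. The claims follow from (2.1) and $\delta x_j=\sum_{i\le j}G^{j-i}Q\delta\pi_i$.

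(ii) Let $\mathcal E_j$ be the cost of the terms with index greater than $j$. It is minimal given $\delta x_j$, so

$$
\mathcal E_j\le E(\delta x_j,0)\le C|\delta x_j|^2.
$$

If sites $j+1$ and $j+2$ have weight $w_0$, then

$$
\mathcal E_j-\mathcal E_{j+2}\ge c\big(|\delta x_j|^2+|\delta x_{j+2}|^2\big).
$$

Indeed, the left side is a fixed quadratic form in three states. It vanishes only on a straight line with two zeros, so it is positive definite. Thus $\mathcal E_{j+2}\le(1-c)\mathcal E_j$ along the first $L$ sites. The same inequality at $j=k-2$ gives $|\delta x_k|^2\le C\mathcal E_{k-2}\le C\mathcal E_L$. ∎

### 7.2 Proof of Theorem 5: reduction to an oscillating force

Let $a$ be the marked site. Sections 7.3 and 7.4 establish the following statement.

**(∗)** *For $\tau=0$, the force $u_a$ alternates in sign, with modulus at least $\gamma=2^{-Cm}$, at $2^m+1$ values of $s\in[-1,1]$.*

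By Lemma 4(i), we can choose $h=c\gamma$ so that $u_a$ changes by at most $\gamma/2$ for $0\le\tau\le h$. The optimal value $\Phi(s,\tau)$ is concave in $s$, with derivative $-f$. It is convex in $\tau$, with derivative $u_a$. Computing its mixed difference in two ways gives

$$
\int_{\sigma}^{\sigma'}\big[f(s,h)-f(s,0)\big]\,ds=-\int_0^h\big[u_a(\sigma',\tau)-u_a(\sigma,\tau)\big]\,d\tau .
$$

For consecutive points $\sigma<\sigma'$ from (∗), the right side alternates in sign and has modulus at least $h\gamma$. The mean value theorem gives (i).

By (i), the difference has at least $2^m-2$ breakpoints. One of its two terms therefore has at least $2^{m-2}$. A breakpoint is the unique intersection of two different affine pieces, so $n$ different pieces give at most $n^2/2$ breakpoints. This proves (ii). ∎

### 7.3 Proof of (∗) for penalties with a kink

Take the lower end of a vertical edge of $\Gamma$. The adjacent edge has a slope $w\in[0,24)$. With zero datum, a corner site can therefore have cost $\frac12wp^2$ subject to $p\ge-t$, for any $t>0$.

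Let $W^0=W^1$ consist of three pinned sites followed by $m+1$ blocks. Each block is such a corner site followed by a pinned site. Mark the second of the first three sites.

At a pinned site, let $V(v)$ be the least cost up to that site, given the state $(0,v)$. The function $V$ is convex and minimized at zero. Also, $V(v)-2v^2$ is an infimum of affine functions, hence concave. So $V'$ is nondecreasing and 4-Lipschitz, with $V'(0)=0$.

Consider a block. Let $v$ and $v'$ be the slopes at the pinned sites before and after its corner, and let $p$ be the value at the corner. After the slope at the corner is eliminated, the cost is

$$
V(v)+\big(12+\tfrac w2\big)p^2+6p(v'-v)+\tfrac74(v^2+v'^2)-\tfrac12vv' .
$$

Put $g=36/(24+w)\in(3/4,3/2]$. If the constraint is inactive, then $6p=-g(v'-v)$ and

$$
V'(v)+(\tfrac72-g)v+(g-\tfrac12)v'=0,\qquad\text{so}\qquad -\tfrac12\le\frac{dv}{dv'}\le-\tfrac1{27}.
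$$

If it is active, then

$$
V'(v)+\tfrac72v-\tfrac12v'+6t=0,\qquad\text{so}\qquad \tfrac1{15}\le\frac{dv}{dv'}\le\tfrac17 .
$$

The unconstrained $p$ is strictly decreasing in $v'$ and vanishes at zero. Given $v_*>0$, we can thus choose $t\in(0,v_*]$ so that the constraint is active exactly for $v'\ge v_*$. The map $v'\mapsto v$ then satisfies

$$
v(-10v_*)\ge\frac{v_*}{27},\qquad v(v_*)\le-\frac{v_*}{27},\qquad v(10v_*)\ge-\frac{v_*}2+\frac{9v_*}{15}=\frac{v_*}{10}.
$$

Put $\ell_j=270^{\,j-m-1}/8$, and use $v_*=\ell_j/10$ in block $j$. Whenever $v'$ traverses $[-\ell_j,\ell_j]$, the slope $v$ traverses $[-\ell_{j-1},\ell_{j-1}]$ twice.

At the last site, $V'(v_P)+S_{22}v_P=s$ with $0\le S_{22}\le4$. So $v_P$ traverses $[-1/8,1/8]$ as $s$ traverses $[-1,1]$. Number the first three pinned sites $1,2,3$. By induction, $v_3$ traverses $[-\ell_0,\ell_0]$ at least $2^{m+1}$ times.

For adjacent pinned sites, $V'(v)+4v+2v'=0$, so $|v|\le|v'|/2$. Hence $|v_1|\le|v_3|/4$. By (2.2), $u_a=6(v_3-v_1)$, which has the sign of $v_3$ and modulus at least $4|v_3|$. ∎

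### 7.4 Proof of (∗) for differentiable penalties

Now $w=w_0\in(0,24)$. Choose a vertex that joins an edge of slope $w$ to one of slope $w'\ne w$, where $w'<\infty$. We use corner sites from this vertex, linear sites of weight $w'$, and linear sites of weight $w$. The last are called *background* sites.

**Step 1: the background rotates the state.** Let $V_k(x)$ be the least cost of the terms up to site $k$, given $x_k=x$. It is continuously differentiable and piecewise quadratic, with $\nabla V_k(0)=0$. Its Hessians are information matrices of Kalman filters with measurement weights $w$ and $w'$.

The pair $(G,H)$ is observable and $Q\succ0$. So two background sites bring the filter covariance into a fixed bounded set. Along further background sites it converges to a limit $\Omega^{-1}$, where $\Omega-wH^TH\succ0$ (Anderson and Moore, 1979, Chapter 4). The convergence is uniform on that set, by monotonicity of the Riccati map. Hence, if site $k$ follows $D-1$ background sites,

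$$
\nabla V_k(x)=\Omega x+H^T\varphi(Hx)+o(1)|x|,\qquad \varphi(p)=-\psi_k'(-p)-wp. \tag{7.1}
$$

Here $o(1)$ tends to zero as $D\to\infty$, uniformly in all earlier sites and all offsets.

Let $K=(\Omega+G^TQ^{-1}G)^{-1}G^TQ^{-1}$ be the stationary backward gain. If $Kx=\mu x$, then $x_j=\mu^{-j}x$ solves (2.2) with $u_j=-wp_j$. With $\xi=\mu+\mu^{-1}$, the determinant condition is

$$
6(\xi-2)^2+w(\xi+4)=0 .
$$

Its discriminant is $w^2-144w<0$, and its roots have real part $(24-w)/12>0$. So $\mu$ is neither real nor purely imaginary. Thus $K=|\mu|R$, where $R$ is similar to a rotation through an angle outside $\frac\pi2\mathbb Z$.

**Step 2: the effect of one site.** Suppose also that only background sites lie strictly between $k$ and $k+d$, where $d\ge D$. Eliminating them gives

$$
\nabla V_k(x_k)+S_dx_k=(\Omega+S_d)K^dx_{k+d}.
$$

Here $\frac12x^TS_dx$ is the least cost of passing from $x$ to zero in $d$ steps. The right side is identified by considering the case $V_k(x)=\frac12x^T\Omega x$. The matrices $S_d$ decrease to a limit $S_\infty\succeq0$. Put

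$$
\Sigma=(\Omega+S_\infty)^{-1},\qquad \sigma=H\Sigma H^T,\qquad g=\Sigma H^T/\sigma .
$$

Since $\Omega+S_\infty-wH^TH\succ0$, we have $w\sigma<1$, and the limiting equation is strongly monotone, uniformly in $\psi_k$. By (7.1),

$$
x_k=T(y)+o(1)|y|,\qquad y=K^dx_{k+d}, \tag{7.2}
$$

where $T$ is the inverse of $x\mapsto x+\sigma\varphi(Hx)g$.

In the basis $(g,e_2)$, the map $T$ changes only the first coordinate, which is $Hx$. For a background site, $T=I$. For a site of weight $w'$,

$$
T=A:=\operatorname{diag}\big([1+\sigma(w'-w)]^{-1},\,1\big),
$$

whose diagonal entries are positive and distinct. For a corner site, $T=T_t$ fixes zero and has derivatives $I$ and $A$ on the two sides of a line $Hy=t$. Every $t\in\mathbb R$ can be obtained.

Call $F$ *admissible* if it is a positive multiple of a finite composition of maps $TR^i$, $i\ge0$. Let $D\to\infty$ through integers with $R^D\to I$. For each factor, use (7.2) with $d=D+i$, together with $T_{\vartheta t}(\vartheta y)=\vartheta T_t(y)$ for $\vartheta>0$. This gives the following realization of $F$.

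*There are a block of sites, ending in at least $D-1$ background sites, and a constant $\kappa=\kappa(F,D)>0$, with this property. Let the block follow $D-1$ background sites, and multiply its offsets by any $\vartheta>0$. If the state just after the block is $\vartheta y$, then the state at its first site is $\kappa\vartheta\,(F(y)+o(1)|y|)$.*

These blocks can be concatenated.

**Step 3: a change of sign.** Reorder the basis so that $A$ is a positive multiple of $\bar A=\operatorname{diag}(1,\nu)$, with $0<\nu<1$. Let $e$ be the first basis vector. Subscripts now denote coordinates in this basis. We claim that there are products $X,Y$ of $R$ and $\bar A$ such that

$$
(XYe)_1\,(XAYe)_1<0. \tag{7.3}
$$

The vectors $e,Re,R^2e$ are pairwise nonparallel. So for some $U\in\{R,R^2\}$, both coordinates of $Ue$ are nonzero. The matrix $\operatorname{sign}(U_{11})U$ is similar to a rotation other than $\pm I$. The $(1,1)$ entries of its powers have bounded partial sums and do not tend to zero, so one of them is negative. Thus $(U^j)_{11}$ and $(U_{11})^j$ have opposite signs for some $j\ge1$.

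As $n\to\infty$, the $(1,1)$ entry of $(\bar A^nU)^j$ tends to $(U_{11})^j$. Fix $n$ so large that it has this sign. Pass from $U^j$ to $(\bar A^nU)^j$ by inserting one factor $\bar A$ at a time. This gives a finite list of invertible matrices $M_i$.

The vectors $y^{(l)}=\bar A^lUe$ are pairwise nonparallel and tend to $U_{11}e$. So for some large $l$, none of the numbers $(M_iy^{(l)})_1$ vanishes, and the first and last have opposite signs. Two consecutive ones then have opposite signs, which proves (7.3).

**Step 4: a horseshoe.** By (7.3), $HYe\ne0$, since $A$ fixes the kernel of $H$. The function $\chi(r)=(XT_t(rYe))_1$ therefore vanishes at zero and has two linear pieces, with slopes of opposite signs. Its breakpoint $r_*$ can be placed anywhere. For small $r_*\ne0$, the values $\chi(-1),\chi(r_*),\chi(1)$ alternate in sign. Choose $\Lambda>0$ so that all three exceed $2/\Lambda$ in modulus.

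On the square $\mathcal B=[-1,1]^2$, the admissible maps

$$
F=\Lambda\bar A^nXT_tY\bar A^n
$$

converge uniformly to $y\mapsto\Lambda\chi(y_1)e$. Fix $n$ large. Then $F$ maps $\mathcal B$ into the strip $|y_2|<1$. It sends the three segments $y_1=-1,r_*,1$ alternately into the two half-planes $y_1>1$ and $y_1<-1$. Both properties survive small uniform perturbations of $F$.

A *crossing* is a path in $\mathcal B$ that joins the sides $y_1=\pm1$. For a continuous map with these two properties, each crossing contains two subpaths, with disjoint parameter interiors, whose images are crossings.

**Step 5: assembly.** Let the last site $P$ be a background site. By (7.1), $x_P=s\bar y+o(1)$ for $|s|\le1$, where $\bar y=(\Omega+S)^{-1}b$. The norm of $\bar y$ is bounded above and below, and $R$ has no real eigenvector. So $|(R^\iota\bar y)_1|\ge c_0$ for some $\iota\in\{0,1\}$, with $c_0>0$ independent of $S$ and $b$. For large $n$, the image of this path under $F_\iota=(2/c_0)\bar A^nR^\iota$ contains a crossing, with a uniform margin.

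Next choose $i\in\{0,1\}$ with $HR^ie\ne0$, and put $F_*=R^i\bar A^n$. For large $n$, the function $HF_*$ has opposite strict signs on the sides $y_1=\pm1$ of $\mathcal B$. Realize $F_*$ by a block that starts with a background site, and mark that site.

In order of time, $W^\iota$ consists of $D$ background sites, the block for $F_*$, then $m+1$ blocks for $F$, the block for $F_\iota$, and site $P$. Pad at the start to equalize the two lengths. Fix $D$, independently of $m$, so large that the realized maps keep all the strict inequalities above.

Starting from the end, scale the offsets of each block by the product of the constants $\kappa$ of the later blocks. All these scales lie between $2^{-Cm}$ and $2^{Cm}$. The rescaled path that enters the block for $F_*$ contains $2^{m+1}$ crossings. Since $u_a=-wHx_a$, statement (∗) follows. ∎

### 7.5 Proof of Lemma 6

Eliminating the sites $P+1,\dots,k_i$ leaves $\frac12x_P^TS_ix_P-\langle b_i,x_P\rangle$, plus a term independent of $x_P$. The zero continuation shows that $S_i\preceq G^TQ^{-1}G$. The vector $b_i$ equals $G^T\pi_{P+1}$, evaluated at the solution on these sites with $x_P=0$. We choose the data one triple at a time. Write $k=k_i$.

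Suppose that $w_0<\infty$. Start from $x_P=0$ and $G^T\pi_{P+1}=s_ie_2$, and run (2.1) forward through the data already chosen, with $\zeta_{k-2}=0$. The last two data can give $u_{k-1}$ and $u_k$ any values. Choose them so that

$$
\pi_{k-1}=u_{k-1}(1,0)^T+u_k(1,1)^T.
$$

Then $\pi_{k+1}=0$, so $b_i=s_ie_2$.

Suppose that $w_0=\infty$. Then site $P$ is pinned, so only the second component of $b_i$ matters. It equals $6p_{P+1}-2v_{P+1}$. Set this to $s_i$, put $v_P=0$ and $\zeta_{k-2}=\zeta_{k-1}=0$, and run the first equation of (2.2) forward. The end condition is

$$
v_{k-1}+2v_k=3(p_k-p_{k-1}).
$$

The datum $\zeta_k=p_k$ enters with coefficient 6 on the left and 3 on the right, so it can be chosen to satisfy this condition.

In both cases the $i$th triple obeys

$$
|\zeta^{(i)}|\le C^i|s_i|+\sum_{j<i}C^{i-j}|\zeta^{(j)}|,
$$

whence $|\zeta^{(i)}|\le(2C)^i|s|$. Running the same constant-coefficient recursions backward from $x_k$ and the end condition gives (4.1). ∎

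### 7.6 Proof of Theorem 7

Take $m=\lfloor cN\rfloor$, so that $W^\iota$ and the $3m$ appended sites fit within $N$ sites. Any remaining data are set to zero and ignored. Let $f_i$ be the function in Theorem 5 for $S=S_i$ and $b=e_2$. One of the four pairs $(\iota,\tau)$ gives conclusion (ii) for at least $m/4$ indices $i$. Fix this pair.

Give each appended triple the base forces $(\eta,-2\eta,\eta)$. For small $\alpha$, Lemma 3 applies at every horizon $k_i$ and for all $s\in[-1,1]^m$. By (4.1), the filter outputs and $s$ determine

$$
\big(f_1(s_1,\tau),\dots,f_m(s_m,\tau)\big)
$$

by an affine formula. This map coincides with at least $2^{m(m-1)/8}$ different affine maps on open boxes. Counting leaves gives test depth $\Omega(N^2)$.

For the upper bound, fix a horizon $k$ and assign an edge of $\Gamma$ to each site. Replacing the edges by their supporting lines makes (2.1) a nonsingular linear system. Its solution is affine in $z$, and solves (1.2) when at most $2k$ affine inequalities hold. Every $z$ satisfies these inequalities for some assignment.

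Over all horizons and assignments there are $2^{O(N)}$ such affine functions of $N$ variables. They have $2^{O(N^2)}$ sign vectors. Grigoriev's theorem finds the sign vector with $O(N^2)$ tests, after which every output is a known affine function. ∎

### 7.7 Proof of Theorem 8

Put $m=\lfloor c_1\min\{N,\log_2(1/\varepsilon)\}\rfloor$ and $L=3\lceil C_1m\rceil$. We first choose $C_1$ large, then $c_1$ small. Finally, we choose the exponent in the theorem so that $m\ge\log_2N$ for large $N$. The constants $C$ in the exponents below do not depend on $C_1$ or $c_1$.

A *segment* consists of a buffer of $L$ sites of weight $w_0$, then $W^\iota$, then the sites of Lemma 6. Choose $\iota$ so that Theorem 5(i) holds for at least $m/2$ of the queries, and call these *good*.

For small $c_1$, at least one segment fits within $N$ sites. Concatenate as many as fit, say $n$, so that $nm=\Omega(N)$. Give each segment its own query variables, so that $s\in[-1,1]^{nm}$. Give all marked sites the same datum $\tau\in\{0,h\}$.

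*Embedding.* Use the base forces $(\eta,-2\eta,\eta)$ on all triples of buffer and query sites. On each buffer, add a correction that is affine in the site index and balances the base forces of the following $W^\iota$. Those forces have sum $O(m)$, and moment $O(mL)$ about the center of the buffer. So the correction is $O(m/L)$ at each site, which is at most $\eta/2$ when $C_1$ is large. The base forces after every query time are now balanced.

Since $N\le2^m$, Lemma 4(i) bounds all local states, residuals and forces by $2^{Cm}$, at every horizon. So Lemma 3 applies with $\alpha=2^{-Cm}$.

*Isolation.* Apply Lemma 4(ii) to the sites of one segment. The local filtered state at a query time differs by at most $2^{Cm}e^{-cL}$ from the one obtained when that segment starts from the zero state.

Let $\tilde x_k(s,\tau)$ be the outputs of a tree of depth $J$. For each good query $i$, in any segment, put

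$$
\Delta_i(s)=\alpha^{-1}\big\langle c_i,\ \tilde x_{k_i}(s,h)-\tilde x_{k_i}(s,0)\big\rangle .
$$

By (4.1),

$$
\big|\Delta_i(s)-[f_i(s_i,h)-f_i(s_i,0)]\big|\le2^{Cm}\big(e^{-cL}+\varepsilon\big).
$$

For large $C_1$ and small $c_1$, this is less than the modulus in Theorem 5(i). So $\Delta_i$ has alternating signs at $2^m$ fixed values of $s_i$, whatever the other coordinates are.

*Counting.* Let

$$
Z=\{s\in[-1,1]^{nm}:\ \Delta_i(s)>0\text{ for every good }i\}.
$$

Choosing one of the $2^{m-1}$ values with positive sign in each good coordinate gives a point of $Z$. Any two such choices are separated by a coordinate hyperplane that misses $Z$. Thus $Z$ has at least $2^{(m-1)nm/2}=2^{\Omega(Nm)}$ components.

On the other hand, the two runs of the tree follow one of at most $3^{2J}$ pairs of paths. For each pair, introduce a variable for every arithmetic node. The inputs are affine in $s$, and each $\Delta_i$ is affine in $s$ and these variables. The corresponding part of $Z$ is therefore the projection of a set in at most $N+2J$ variables, defined by equations and $O(N+J)$ inequalities of degree at most two.

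By the component bound, $Z$ has at most $2^{O(N+J)}$ components. Since $m\ge\log_2N$, it follows that $J=\Omega(Nm)$. ∎

### 7.8 Proof of Theorem 10

The upper bound follows as in Section 7.6, applied to the $N$ problems with one loss omitted.

For the lower bound, note that the origin is the midpoint of an edge of slope $w_0$, whose ends have forces $\pm u^*$ with $0<u^*<\infty$. Build $W^\iota$ from this edge and one of its ends. Place it at sites $1,\dots,P$, where $P\le Cm$, and append $q=N-P$ sites of weight $w_0$.

Give every site of weight $w_0$ the base point $(0,0)$. Call the other sites *special*. Their base forces can be taken of modulus at most $2u^*$, and both neighbors of a special site have weight $w_0$.

**Step 1: independent residuals.** For $t\in\mathbb R^{q-2}$, put force $t_i$ at site $P+i$, and balance these by forces $t_{q-1},t_q$ at the last two sites. The resulting trajectory $y$ vanishes up to time $P$ and has $\pi_{P+1}=0$. Choose the local data

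$$
\zeta_{P+i}=Hy_{P+i}+t_i/w_0,\qquad i\le q.
$$

Omit the loss at $P+i$, where $i\le q-2$. The base force there is zero, so the proof of Lemma 3 applies with weight zero at this site.

Consider the appended sites with $x_P$ held fixed. Let $-\beta_i$ be the gradient of $p_{P+i}$ with respect to $x_P$. For $x_P=0$, the solution is $y$ minus $t_i$ times the response to a unit force at $P+i$. A unit force produces a displacement $d_i>0$ at that site, and contributes $\langle\beta_i,x_P\rangle$ to the eliminated cost. Hence the terminal term and the leave-one-out residual are

$$
\tfrac12x_P^TS_ix_P-t_i\langle\beta_i,x_P\rangle
\qquad\text{and}\qquad
r_i=(d_i+1/w_0)\,t_i+\langle\beta_i,x_P\rangle ,
$$

with $S_i$ as in (3.1). So $r_i$ depends on $t$ only through $t_i$. It is strictly increasing, because $-\langle\beta_i,x_P\rangle$ is the derivative of a concave optimal value.

We check that $\beta_i$ is nondegenerate, using zero data on the appended sites.

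- If $w_0<\infty$ and $x_{P+i}=0$, then all later states vanish, and running (2.1) backward gives $x_P=0$. So $x_P\mapsto x_{P+i}$ is invertible, and $\beta_i\ne0$.
- If $w_0=\infty$, then $p_P=0$, and only the second component of $\beta_i$ matters. Suppose that $p_{P+i}=0$. The first equation of (2.2) and the end condition give $|v_{j+1}|\le|v_j|/2$ for $P\le j<N$. The second equation, with $u_{P+i}=0$, gives $v_{P+i+1}=v_{P+i-1}$. So these slopes and $v_{P+i}$ vanish, and backward recursion gives $v_P=0$. Thus the second component of $\beta_i$ is nonzero.

Theorem 5 now applies to each $r_i$, after rescaling $t_i$. One pair $(\iota,\tau)$ gives at least $2^{(m-1)/2}$ different affine pieces for at least $(q-2)/4$ indices. An increasing affine function is determined by the derivative of its square. So, within a bounded box of values of $t$, the sum $\sum_{i\le q-2}r_i(t_i)^2$ coincides on open sets with at least

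$$
2^{(m-1)(q-2)/8} \tag{7.4}
$$

different polynomials.

**Step 2: the other terms cannot cancel these pieces.** As $\alpha\to0$, the data converge uniformly on the box to a vector $z^*$. We show that at $z^*$, each problem with one loss omitted has only $O(m)$ sites at vertices of $\Gamma$. If the omitted site is not special, the solution is the base trajectory, and the claim is clear.

Let the omitted site $k$ be special. Let $\delta x$ be the change from the base trajectory, and put $\mathcal E=\sum_jE(\delta x_{j-1},\delta x_j)$. Comparing objective values gives

$$
\mathcal E+\sum_{j\ne k}\big[\rho(r_j^\circ-\delta p_j)-\rho(r_j^\circ)+u_j^\circ\delta p_j\big]\le-u_k^\circ\delta p_k\le2u^*|\delta p_k| .
$$

Every bracket is nonnegative. For $j=k\pm1$, it equals $\rho(\delta p_j)\ge u^*|\delta p_j|-C$. The second difference of $\delta p$ is bounded by $C\sqrt{\mathcal E}$, so

$$
2|\delta p_k|\le|\delta p_{k-1}|+|\delta p_{k+1}|+C\sqrt{\mathcal E}.
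$$

It follows that $\mathcal E\le C$, and hence $\sum_j\delta u_j^2\le C$ by (2.1). So only $O(1)$ appended sites have $|u_j|\ge u^*$. At most $P+O(1)$ sites therefore lie at vertices, as claimed.

By continuity, each of these problems has at most $2^{O(m)}$ edge assignments near $z^*$. For small $\alpha$, the sum of the remaining $P+2$ terms of the score thus has at most $2^{Cm^2}$ polynomial pieces on our box. By (7.4), the full score coincides on open sets with at least

$$
2^{(m-1)(q-2)/8-Cm^2}
$$

different polynomials. For $m=\lfloor cN\rfloor$ with $c$ small, this is $2^{\Omega(N^2)}$. Counting leaves completes the proof. ∎
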